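\documentclass[12pt,oneside]{amsart}
\usepackage[letterpaper]{geometry}
\usepackage{algorithm,algpseudocode}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}

\begin{document}

\title{Updating Barycentric Hermite Weights by Summing Residues}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Suppose that $N$ items of Hermite data are given at $K$ distinct grid
points. Sadiq and Viswanath showed that the barycentric weights of the
interpolant can be updated in $\mathcal{O}(N)$ operations when a value at
a new point, or the next derivative at an old point, is added. Their proof
maintains power sums and complete symmetric functions at every grid point.
We give a simpler proof that needs neither. The one weight that is hard to
find is a residue of a rational function whose residues add up to zero,
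and the other residues are already known. The update takes at most $2N+K$
operations and uses only the old weights and the grid points. If the
weights are kept alongside a confluent Newton series, that series can also
be updated in $\mathcal{O}(N)$ operations. These are results about exact
arithmetic; in floating point the sum of residues can cancel. For real
grid points we bound the rounding errors of a second $\mathcal{O}(N)$
update, which uses $\mathcal{O}(NK)$ storage. The bound is a relative one
at the two extreme grid points.
\end{abstract}

\maketitle

\section{Introduction}

When a value and a first derivative are given at each of $z=\pm1$, the
four barycentric weights of the cubic interpolant are the numerators in
\[
\frac{1}{(z+1)^2(z-1)^2}
=\frac{1/4}{(z+1)^2}+\frac{1/4}{z+1}+\frac{1/4}{(z-1)^2}+\frac{-1/4}{z-1}.
\]
If a second derivative is supplied at $z=1$, the five new weights are the
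numerators in
\[
\frac{1}{(z+1)^2(z-1)^3}
=\frac{-1/8}{(z+1)^2}+\frac{-3/16}{z+1}
+\frac{1/4}{(z-1)^3}+\frac{-1/4}{(z-1)^2}+\frac{3/16}{z-1}.
\]
At $z=-1$ the old expansion has been divided by $z-1$. At $z=1$ the old
weights are unchanged. The remaining weight $3/16$ is the negative of the
numerator over $z+1$, as it must be, since the left side has no $1/z$ term
at infinity. The general case is no harder than this one.

Let $z_1,\ldots,z_K$ be distinct complex numbers, let $n_1,\ldots,n_K$ be
positive integers, and put $N=n_1+\cdots+n_K$, where $K\geq1$. The Hermite
interpolant of data $f_{k,s}$ is the polynomial $\pi$ of degree less than
$N$ with
\begin{equation}\label{eq:conditions}
\pi^{(s)}(z_k)=f_{k,s}\qquad(1\leq k\leq K,\ 0\leq s<n_k).
\end{equation}
There is at most one, because the difference of two would be divisible by
$\pi^\ast(z)=\prod_k(z-z_k)^{n_k}$, which has degree $N$.

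\textbf{Barycentric form.} In the notation of Sadiq and Viswanath
\cite{SV}, one looks for weights $w_{k,r}$, $0\leq r<n_k$, independent of
the data, such that
\begin{equation}\label{eq:form}
\pi(z)=\pi^\ast(z)\sum_{k=1}^K\ \sum_{\substack{r,s\geq0\\ r+s<n_k}}
\frac{f_{k,s}}{s!}\,w_{k,r}\,(z-z_k)^{r+s-n_k}.
\end{equation}
The right side is a polynomial of degree less than $N$ whatever the
weights are. The main result of \cite{SV} is that the weights can be
updated in $\mathcal{O}(N)$ operations. It is developed in Sections 2 and
3 of that paper, together with the computation of the weights, and is not
displayed as a theorem. We state it as follows.

\begin{thm}\label{thm:main}
Let the grid points $z_k$ and multiplicities $n_k$ be as above, and assume
exact arithmetic.
\begin{enumerate}
\item[(a)] Exactly one choice of weights makes \eqref{eq:form} satisfy
\eqref{eq:conditions} for all data. The weight $w_{k,r}$ is the $r$-th
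Taylor coefficient of $\prod_{j\neq k}(z-z_j)^{-n_j}$ at $z_k$.
\item[(b)] Given the products $w_{k,0}=\prod_{j\neq k}(z_k-z_j)^{-n_j}$,
the other weights can be computed in at most
$\min\bigl(2NK+\sum_k n_k^2,\ 4NK\bigr)$ arithmetic operations.
\item[(c)] Suppose that a value at a new grid point, or the next
derivative at any old grid point, is added to the data. The $N+1$ new
weights can be computed from the old weights and the grid points alone in
at most $2N+K$ arithmetic operations.
\end{enumerate}
\end{thm}

The count $2NK+\sum n_k^2$ is the one in \cite{SV}, which also leaves out
the products $w_{k,0}$. They cost $\mathcal{O}(NK)$ operations even when
formed one factor at a time. The bound $4NK$ in (b), and the explicit
count and absence of auxiliary data in (c), go slightly beyond \cite{SV}.

\textbf{The update of Sadiq and Viswanath.} Let the new derivative be
given at $z_\kappa$. The weights at the other points are updated in
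\cite{SV} by a two-term recurrence, which we keep as \eqref{eq:old}. The
difficulty is the new weight at $z_\kappa$. To obtain it, they store
$2N-K$ products, power sums and complete symmetric functions, and derive
an updating rule for each of these three families. They also retain a
running power for each ordered pair of grid points. From these they
generate a new power sum, and convert it to a weight by an identity of
Newton type. A new grid point is treated as a separate case. Xiang and He
\cite{XH} quote this update in their work on Jacobi points, and we know of
no later simplification of it.

Our proof replaces all of these steps by one equation, \eqref{eq:new},
which says that residues add up to zero. It covers new points and new
derivatives together. It uses no symmetric functions and does not depend
on (b), so the old weights may have been computed by any method. The whole
proof of (c) consists of Lemma \ref{lem:weights}, the rule
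\eqref{eq:divide} and Section \ref{sec:update}. For (b) we claim no
simplification in principle: as in \cite{SV}, we take a logarithmic
derivative and arrive at the method of Butcher et al.\ \cite{BCGS}.

\textbf{Partial fractions and divided differences.} The ingredients of the
proof are classical. The description of the interpolant by residues goes
back to Hermite \cite{Hermite}; see Bossoney and Troyanov \cite{BT} for a
recent account and for another direct construction. It is well known that
the weights are the partial fraction coefficients of $1/\pi^\ast$; see
\cite{BCGS} and \cite[Section 1.2.5]{ACG}. For Lagrange interpolation,
\eqref{eq:new} is the familiar fact that the weights sum to zero.

The closest relatives of our update are three $\mathcal{O}(N^2)$
algorithms: those of Werner \cite{Werner} for Lagrange weights, of
Schneider and Werner \cite{SW} for Hermite weights, and of Chin and
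Steiglitz \cite{CS} for partial fractions. As we recall them, they bring
in one linear factor at a time by recurrences of the same kind. We have
not compared them with ours line by line, and we claim no priority for the
recurrences. Our contribution is the observation that one such step proves
the updating theorem of \cite{SV} in full.

\textbf{The Newton form and numerical stability.} The last two sections
are not needed for Theorem \ref{thm:main}. Sadiq and Viswanath remark that
they know of no comparable update for confluent Newton series. Section
\ref{sec:newton} gives one, provided the weights are stored as well.
Section \ref{sec:rounding} shows that \eqref{eq:new} can suffer
cancellation, and analyzes a variant that avoids this sum at the price of
more storage. We report no numerical experiments, and we do not claim that
the stability observed in \cite{SV} carries over to our updates.

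\section{Barycentric weights}\label{sec:weights}

For a rational function $h$, let $[h]_k$ be its principal part at $z_k$,
that is, the sum of the negative powers in its Laurent expansion there.
Put
\[
g=\frac1{\pi^\ast},\qquad
F_k=\sum_{s=0}^{n_k-1}\frac{f_{k,s}}{s!}(z-z_k)^s,\qquad
R_k=\sum_{r=0}^{n_k-1}w_{k,r}(z-z_k)^{r-n_k}.
\]
Then \eqref{eq:form} reads $\pi g=\sum_k[F_kR_k]_k$, so that
$\pi g-F_kR_k$ has no pole at $z_k$. The conditions \eqref{eq:conditions}
at $z_k$ say that $\pi g-F_kg$ has no pole there. They therefore hold if
and only if $F_k(R_k-g)$ has no pole at $z_k$. This is true for all data
if $R_k=[g]_k$, and the choice $F_k=1$ gives the converse. We have proved
the following.

\begin{lem}\label{lem:weights}
The polynomial \eqref{eq:form} satisfies \eqref{eq:conditions} for all
data if and only if each $w_{k,r}$ is the coefficient of $(z-z_k)^{r-n_k}$
in the Laurent expansion of $1/\pi^\ast$ at $z_k$. In particular, the last
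weight $w_{k,n_k-1}$ is the residue of $1/\pi^\ast$ at $z_k$.
\end{lem}

This is Theorem \ref{thm:main}(a). We also need the rule for dividing a
series by a linear factor. If $h=\sum_{r\geq0}a_r(z-z_k)^{r-n}$ and
$\zeta\neq z_k$, then $h/(z-\zeta)=\sum_{r\geq0}b_r(z-z_k)^{r-n}$, where
\begin{equation}\label{eq:divide}
b_r=\frac{a_r-b_{r-1}}{z_k-\zeta},\qquad b_{-1}=0.
\end{equation}
To see this, multiply the second series by $(z-z_k)+(z_k-\zeta)$ and
compare coefficients.

The rest of this section proves (b). If $K=1$ the weights are
$1,0,\ldots,0$, so let $K\geq2$ and fix $k$. The function
$G=\prod_{j\neq k}(z-z_j)^{-n_j}$, whose first $n_k$ Taylor coefficients
at $z_k$ are the weights, satisfies
\[
G'=\sum_{j\neq k}n_j\,\frac{G}{z_j-z}.
\]
Compare the coefficients of $(z-z_k)^{r-1}$ for $1\leq r<n_k$. Expanding
$1/(z_j-z)$ in a geometric series gives the recurrence of \cite{BCGS,SV},
\begin{equation}\label{eq:power}
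w_{k,r}=\frac1r\sum_{s=1}^{r}P_s\,w_{k,r-s},\qquad
P_s=\sum_{j\neq k}\frac{n_j}{(z_j-z_k)^s}.
\end{equation}
Using \eqref{eq:divide} instead, with $v_{j,r}$ the Taylor coefficients of
$G/(z-z_j)$ and $v_{j,-1}=0$, gives
\begin{equation}\label{eq:short}
v_{j,r-1}=\frac{w_{k,r-1}-v_{j,r-2}}{z_k-z_j},\qquad
w_{k,r}=-\frac1r\sum_{j\neq k}n_j\,v_{j,r-1}.
\end{equation}
This is an instance of the standard passage from a linear differential
equation to a short recurrence for Taylor coefficients \cite{Stanley}.

Step $r$ of \eqref{eq:power} takes $K-1$ divisions and $K-2$ additions for
$P_r$, each term being obtained from the preceding power, and $2r$
operations for $w_{k,r}$. Step $r$ of \eqref{eq:short} takes $4(K-1)$
operations. There are $N-K$ steps in all, and $K(K-1)$ differences of grid
points to form. Since $\sum_{r<n_k}2r<n_k^2$, the two totals are at most
$2NK+\sum n_k^2$ and $4NK$. This proves Theorem \ref{thm:main}(b).

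\section{Updating the barycentric weights}\label{sec:update}

Let the new item of data be given at $\zeta=z_\kappa$. If $\zeta$ is a new
grid point, take $\kappa=K+1$ and $n_\kappa=0$. By Lemma
\ref{lem:weights}, the new weights $\tilde w_{k,r}$ are the coefficients
of the principal parts of
\[
\tilde g(z)=\frac{g(z)}{z-\zeta}.
\]
At the grid points other than $\zeta$, the rule \eqref{eq:divide} gives
\begin{equation}\label{eq:old}
\tilde w_{k,r}=\frac{w_{k,r}-\tilde w_{k,r-1}}{z_k-\zeta}
\qquad(k\neq\kappa,\ 0\leq r<n_k),
\end{equation}
with $\tilde w_{k,-1}=0$. At $\zeta$, the division lowers every exponent
by one while the multiplicity rises by one. Hence
$\tilde w_{\kappa,r}=w_{\kappa,r}$ for $0\leq r<n_\kappa$.

The only weight still missing is $\tilde w_{\kappa,n_\kappa}$, the residue
of $\tilde g$ at $\zeta$. Now $\tilde g$ is the sum of its principal
parts, since the difference is a polynomial that tends to zero at
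infinity. The sum of its residues is therefore
$\lim_{z\to\infty}z\tilde g(z)$. This limit is zero because $1/\tilde g$
has degree $N+1\geq2$. Thus
\begin{equation}\label{eq:new}
\tilde w_{\kappa,n_\kappa}=-\sum_{k\neq\kappa}\tilde w_{k,n_k-1},
\end{equation}
and every term on the right has just been found from \eqref{eq:old}.

\begin{algorithm}
\caption{Updating the weights for a new item of data at $z_\kappa$}
\label{alg:update}
\begin{algorithmic}[1]
\State $\sigma\gets0$
\For{$k\neq\kappa$}
\State $d\gets z_k-z_\kappa$
\State $w_{k,0}\gets w_{k,0}/d$
\State $w_{k,r}\gets(w_{k,r}-w_{k,r-1})/d$ for $r=1,\ldots,n_k-1$ in turn
\State $\sigma\gets\sigma-w_{k,n_k-1}$
\EndFor
\State $w_{\kappa,n_\kappa}\gets\sigma$
\end{algorithmic}
\end{algorithm}

Algorithm \ref{alg:update} carries out \eqref{eq:old} and \eqref{eq:new}
in place, with two scalars of workspace. Lines 3 to 6 take $2n_k+1$
operations, so the total is at most $2N+K$. Its output is all that the
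next update requires. This proves (c) and completes the proof of Theorem
\ref{thm:main}.

\section{Updating the Newton form}\label{sec:newton}

List the grid points with multiplicity, in any order, as
$x_0,\ldots,x_{N-1}$. The Newton form of the interpolant is
$\pi=\sum_{i<N}a_i\omega_i$, where $\omega_i=\prod_{j<i}(z-x_j)$. To keep
equal points adjacent, one must be able to insert $\zeta$ in the middle of
the list. The weights supply the new leading coefficient, and the usual
change of centers by nested multiplication (see \cite{deBoor}) supplies
the others.

\begin{prop}\label{prop:newton}
Suppose that the data, the weights and the Newton coefficients are stored.
Let an item be added at $\zeta$ as in Theorem \ref{thm:main}(c), and let
$\zeta$ be inserted anywhere in the list. In exact arithmetic, the weights
and the Newton coefficients can be updated in $\mathcal{O}(N)$ operations.
\end{prop}

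\begin{proof}
Update the weights by Algorithm \ref{alg:update}, and mark all new
quantities with a tilde. By \eqref{eq:form}, the coefficient of $z^N$ in
$\tilde\pi$ is
\[
\tilde a_N=\sum_k\sum_{s=0}^{\tilde n_k-1}
\frac{f_{k,s}}{s!}\,\tilde w_{k,\tilde n_k-1-s},
\]
a sum of $N+1$ terms. Since $\omega_N=\pi^\ast$ divides $\tilde\pi-\pi$,
we have $\tilde\pi=\sum_{i<N}a_i\omega_i+\tilde a_N\omega_N$. Let the new
list be $x_0,\ldots,x_{m-1},\zeta,x_m,\ldots,x_{N-1}$. Then
$\tilde\omega_i=\omega_i$ for $i\leq m$, and
\[
\tilde\omega_{i+1}=(z-\zeta)\omega_i=\omega_{i+1}+(x_i-\zeta)\omega_i
\qquad(m\leq i<N).
\]
Comparing the coefficients of $\omega_i$ in
$\tilde\pi=\sum_{i\leq N}\tilde a_i\tilde\omega_i$ gives
$\tilde a_i=a_i$ for $i<m$ and
$\tilde a_i=a_i+(\zeta-x_i)\tilde a_{i+1}$ for $i=N-1,\ldots,m$. This
takes at most $3N$ further operations.
\end{proof}

\section{Partial analysis of numerical stability}\label{sec:rounding}

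The sum \eqref{eq:new} can be ill-conditioned. If a point $\zeta>1$ is
added to the simple grid points $\pm1$, it produces $1/(\zeta^2-1)$ as the
difference of $1/(2\zeta-2)$ and $1/(2\zeta+2)$. Relative errors in these
two terms may be magnified by the factor $\zeta$. If more storage is
allowed, the rule \eqref{eq:divide} by itself gives an $\mathcal{O}(N)$
update in which this sum does not occur.

Suppose that the items of data arrive one at a time. Fix $k$, and let
$y_1,\ldots,y_M$, with $M=N-n_k$, be the points of the items not located
at $z_k$, in order of arrival. Put $d_i=z_k-y_i$, and let $T_{i,r}$ be the
coefficient of $t^r$ in $\prod_{l\leq i}(t+d_l)^{-1}$. Then
$w_{k,r}=T_{M,r}$, and \eqref{eq:divide} gives
\begin{equation}\label{eq:table}
T_{i,r}=\frac{T_{i-1,r}-T_{i,r-1}}{d_i}
\qquad(1\leq i\leq M,\ 0\leq r<n_k),
\end{equation}
with $T_{0,r}=\delta_{0,r}$ and $T_{i,-1}=0$. Up to scaling, this is the
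standard recurrence for complete symmetric functions in a growing number
of variables.

Store the order of arrival, and the last row and last column of each of
the $K$ tables. This is $\mathcal{O}(NK)$ numbers. A new item at
$z_\kappa$ adds a column to table $\kappa$ (its first, if the point is
new) and a row to every other table. There are $2(N-n_\kappa)$ new
entries, and \eqref{eq:table} yields each in three operations, counting
the subtraction for $d_i$. The update thus takes at most $6N$ operations.

We use the standard model of floating point arithmetic, in which each
operation has relative error at most $u$ and there is no overflow or
underflow. Write $\langle m\rangle$ for a product of $m$ factors
$(1+\delta)^{\pm1}$, each with its own $|\delta|\leq u$. If $mu<1$, then
$|\langle m\rangle-1|\leq\gamma_m=mu/(1-mu)$ \cite[Lemma 3.1]{Higham}.

\begin{prop}\label{prop:rounding}
Let the grid points be real floating point numbers, and let $3Nu<1$.
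Suppose that all the tables are built by \eqref{eq:table} from the first
item on. For every order of arrival, the computed weights satisfy
\[
|\hat w_{k,r}-w_{k,r}|\leq\gamma_{3N}\,B_{k,r},
\]
where $B_{k,r}$ is the coefficient of $t^r$ in
$\prod_{j\neq k}(|z_k-z_j|-t)^{-n_j}$. If $z_k$ is the smallest or the
largest grid point, then $B_{k,r}=|w_{k,r}|$.
\end{prop}

\begin{proof}
Repeated substitution in \eqref{eq:table} writes $T_{i,r}$ as a sum of
terms of the form $(-1)^r/(d_{l_1}\cdots d_{l_{i+r}})$. The computed
entries satisfy
\[
\hat T_{i,r}=\langle3\rangle\,(\hat T_{i-1,r}-\hat T_{i,r-1})/d_i,
\]
so $\hat T_{i,r}$ is the same sum with each term multiplied by its own
factor $\langle3(i+r)\rangle$. The sum $S_{i,r}$ of the absolute values of
the exact terms has the same boundary values as $T_{i,r}$ and satisfies
$S_{i,r}=(S_{i-1,r}+S_{i,r-1})/|d_i|$. It is therefore the coefficient of
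$t^r$ in $\prod_{l\leq i}(|d_l|-t)^{-1}$, and $S_{M,r}=B_{k,r}$. The bound
follows because $M+r<N$. At an extreme grid point all the $d_l$ have the
same sign, and then so do all the terms of $T_{M,r}$.
\end{proof}

At the same two points, Sadiq and Viswanath \cite[Proposition 3]{SV} use a
similar sign argument to bound the relative error in $w_{k,r}/w_{k,0}$ by
$\gamma_{3rN}$ for the power sum method. The bound $\gamma_{3N}$ has no
factor $r$ and holds after any sequence of updates. It concerns a
different algorithm, however, which needs $\mathcal{O}(N^2)$ operations to
build all the weights. At interior points $B_{k,r}$ may be far larger than
$|w_{k,r}|$, and we prove no general bound on the relative error there.

In exact arithmetic, Algorithm \ref{alg:update} is all that is needed. In
floating point, \eqref{eq:table} is an alternative when cancellation in
\eqref{eq:new} is a concern and the extra storage is available.

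\end{document}
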